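\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Exact Byzantine Fault-Tolerance in Distributed Nonconvex Optimization with $2f$-Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a trusted server that must minimize the average cost of the honest agents in a network of $N$ agents, up to $f$ of which are Byzantine. The honest costs are $L$-smooth, possibly nonconvex and $2f$-redundant, and their average satisfies the Polyak-\L ojasiewicz (PL) condition with constant $\mu$. The known convergence guarantees in this setting require the ratio $\rho=fL/((N-f)\mu)$ to be at most $1/3$. We determine the price of dropping this requirement. When the PL condition holds for every group of at least $N-2f$ honest agents, we give an algorithm that tolerates any $f<N/2$. It converges at the linear rate of fault-free gradient descent, apart from an overhead of $\widetilde O(L/\mu)\,(N/f)^{O(\min\{\rho^2,f\})}$ rounds that does not depend on the accuracy. For $f\le N/3$ we prove that this exponent is optimal up to a constant factor. The lower bound also holds for the number of bits sent by agents with unlimited local computation. When the PL condition is assumed only for the honest average, the threshold is exactly $\rho=1$: below it convergence is linear, and above it no finite number of gradient evaluations suffices.
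\end{abstract}

\section{Introduction}

In federated learning, $N$ agents train a common model with the help of a server. Agent $i$ holds a private cost $q^i:\R^d\to\R$ and reports information about it, such as gradients. The server cannot check these reports. We allow an unknown set $\Bcal$ of at most $f$ agents, where $1\le f<N/2$, to be Byzantine. They may collude, observe everything that has happened so far, and send arbitrary messages. The remaining agents form the honest set $\Hcal$. For $\Scal\subseteq\Hcal$ we write $q^{\Scal}=|\Scal|^{-1}\sum_{i\in\Scal}q^i$.

\textbf{Exact fault-tolerance problem}: Given any $\varepsilon>0$, and whatever the Byzantine agents do, find a point within distance $\varepsilon$ of the nonempty set
\[
X^\star=\operatorname*{argmin}_{x\in\R^d}q^{\Hcal}(x).
\]

Gupta and Vaidya \cite{GV20,GV20b} identified the condition that makes this goal attainable.

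\begin{definition}[$2f$-\textbf{redundancy}]
The honest costs are $2f$-redundant if $\operatorname{argmin}q^{\Scal}=X^\star$ whenever $\Scal\subseteq\Hcal$ and $|\Scal|\ge N-2f$.
\end{definition}

Their general algorithm minimizes the costs of exponentially many groups of agents. Practical algorithms instead filter the reports in each round. Dutta, Doan and Reed \cite{DDR23} analyze one of these, the comparative elimination (CE) filter, for $L$-smooth nonconvex costs whose honest average satisfies the Polyak-\L ojasiewicz (PL) condition with constant $\mu$. With $\kappa=L/\mu$, they obtain linear convergence when
\begin{equation}\label{eq:rho}
\rho:=\frac{\kappa f}{N-f}\le\frac13 .
\end{equation}
Redundancy thus promises tolerance of almost half of the agents, while \eqref{eq:rho} allows fewer than one agent in $3\kappa$. We ask whether this gap comes from the filter or from the problem.

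\noindent\textbf{The main contribution} of this paper is to determine, up to a constant factor in the exponent, the cost of exact fault-tolerance beyond \eqref{eq:rho} for nonconvex costs. Put
\[
s=\min\{\rho^2,f\},
\]
and suppose that every redundant group $\Scal$ satisfies the PL condition with constant $\mu$. For all $f<N/2$ we solve the problem, from unit initial distance, in
\[
O\big(\kappa\log(1/\varepsilon)\big)+O\big(\kappa\log 2\kappa\big)\,(N/f)^{O(s)}
\]
expected rounds (Theorem~\ref{thm:upper}). This is polynomial for every constant $\rho$. For $f\le N/3$ we show that every protocol needs $(N/f)^{\Omega(s)}$ evaluations, and also that many bits (Theorem~\ref{thm:lower}). The square in $\rho^2$ is due to nonconvexity of the individual costs, although convex and nonconvex costs have the same guarantee under \eqref{eq:rho} (Remark~\ref{rem:convex}). Finally, some quantitative assumption on the groups is necessary: under the hypotheses of \cite{DDR23} alone, the threshold is $\rho=1$ (Theorem~\ref{thm:threshold}).

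\subsection{Related work}

Condition \eqref{eq:rho} was used in \cite{GDV23} for strongly convex objectives and in \cite{DDR23} under the PL condition. The two-time-scale method of \cite{DD24} removes the error caused by gradient noise, but keeps \eqref{eq:rho}. The algorithms in \cite{GV20b,LGV21} need no such condition, but enumerate subsets of agents. Another line of work assumes bounded gradient dissimilarity in place of redundancy \cite{AGGPR23,GDH26,RWL26}. Its guarantees hold below a breakdown point of $1/(2+B^2)$, and in our setting the dissimilarity parameter $B$ can be of order $\kappa$. The history of past reports is used to defend against attacks in \cite{AAL18,KHJ21}, for identically distributed data. On the negative side, the related problem of secure state reconstruction is NP-hard \cite{MMST22}. That result concerns computation at the server and does not bound rounds or communication. We know of no published bound on either that interpolates between \eqref{eq:rho} and exhaustive search.

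Our proofs draw on several known ideas. Clipping by rank goes back to \cite{GV19,GV20}, and the view of a filter as an inexact gradient oracle is developed in \cite{GDH26}. The relative entropy potential is the standard one for multiplicative weights \cite{AHK12}, and random Gaussian tilts of a distribution are familiar from stochastic localization \cite{E13}. The lower bound hides the solution in one of many nearly orthogonal directions, in the tradition of \cite{NY83}, and uses the communication complexity of set disjointness \cite{BJKS04}.

\section{Randomly reweighted gradient descent with Byzantine agents}

The method is stated in Algorithm~\ref{alg}. It uses the redundancy constant $\nu\in(0,\mu]$ of Assumption~\ref{as:red} below and the parameters
\begin{gather*}
\Lambda=\frac{4L}{\nu},\qquad T=\lceil 24\kappa\ln\Lambda\rceil,\\
m=\Big\lfloor\frac{N-f}{8\kappa}\Big\rfloor,\qquad \eta=\frac1{384\rho}.
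\end{gather*}
A \emph{round} is one call of \textsc{Query}$(x)$. The server broadcasts $x$ and receives gradient reports $g^1,\dots,g^N$. It computes the \emph{score} $\psi$, the $(f+1)$-th largest of their norms. If $\psi\le\nu\varepsilon/2$, the algorithm halts and outputs $x$.

The server keeps a set $\Ecal$ of excluded agents and a probability vector $p=(p_0,\dots,p_N)$. The number $fp_i$ is its guess for the indicator of $i\in\Bcal$, and $p_0$ holds any unused mass. The initial vector $p^0$ has $p^0_0=1/2$ and $p^0_i=1/(2N)$ for $i\ge1$. An \emph{epoch} consists of $T$ steps of clipped, weighted gradient descent. If the score has dropped enough, the server keeps the new point. Otherwise it discards the point and changes $(p,\Ecal)$ at random. The amortized work is $O(Nd)$ per round.

\begin{algorithm}[t]
\caption{Randomly Reweighted Gradient Descent}\label{alg}
\begin{algorithmic}[1]
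\State \textbf{Initialize}: $\bar x\gets\bar x_0$, $(p,\Ecal)\gets(p^0,\emptyset)$, and $\bar\psi\gets$ the score of \textsc{Query}$(\bar x)$
\Loop \Comment{one epoch}
\State $x_0\gets\bar x$
\For{$t=0,\dots,T-1$}
\State \textsc{Query}$(x_t)$, then set $g^i\gets0$ for $i\in\Ecal$
\State $\Wcal_t\gets$ the $m+1$ agents with largest $\|g^i\|$
\State $\tau_t\gets\min_{i\in\Wcal_t}\|g^i\|$
\State $u^i_t\gets g^i/\max\{\|g^i\|,\tau_t\}$, or $0$ if $g^i=0$
\State $x_{t+1}\gets x_t-\frac{\tau_t}{NL}\sum_{i=1}^N(1-fp_i)u^i_t$
\EndFor
\State $\psi\gets$ the score of \textsc{Query}$(x_T)$
\If{$\psi\le\bar\psi/\Lambda$} $(\bar x,\bar\psi)\gets(x_T,\psi)$
\Else{} the epoch \emph{fails}; make one of three moves, each with probability $1/3$:
\State \emph{Reset:} $(p,\Ecal)\gets(p^0,\emptyset)$
\State \emph{Exclude:} $\Ecal\gets\Ecal\cup\Wcal_t$ for a uniform $t<T$
\State \emph{Tilt:} draw independent $\xi_t\sim\mathcal N(0,I_d)$, set $y_0=0$ and $y_i=T^{-1/2}\sum_{t<T}\ip{u^i_t}{\xi_t}$, and replace each $p_i$ by $p_ie^{\eta y_i}/\sum_jp_je^{\eta y_j}$
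\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The following heuristic explains the exponent. The server does not have to identify $\Bcal$. It only has to cancel the average Byzantine report, to relative accuracy $1/\rho$. By Maurey's sampling argument \cite{P81}, about $\rho^2$ random Byzantine reports approximate this average, and a random agent is Byzantine with probability about $f/N$. This reasoning covers a single round with a known clipping level. The tilts make one set of weights serve for a whole trajectory against adaptive reports, and the exclusions repair the clipping level.

\section{Main results}

Let $D(x)=\operatorname{dist}(x,X^\star)$, $\Delta(x)=q^{\Hcal}(x)-\min q^{\Hcal}$ and $r_0=D(\bar x_0)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. The first two assumptions are those of \cite{DDR23}.

\begin{assump}\label{as:smooth}
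The honest costs are $2f$-redundant and have $L$-Lipschitz gradients.
\end{assump}

\begin{assump}\label{as:pl}
For some $0<\mu\le L$ and all $x$,
\[
\|\nabla q^{\Hcal}(x)\|^2\ge2\mu\Delta(x)\ge\mu^2D(x)^2 .
\]
\end{assump}

\begin{assump}\label{as:red}
For some $0<\nu\le\mu$, all $x$, and all $\Scal\subseteq\Hcal$ with $|\Scal|\ge N-2f$, we have $\|\nabla q^{\Scal}(x)\|\ge\nu D(x)$.
\end{assump}

Assumption~\ref{as:red} holds with $\nu=\mu$ if each such $q^{\Scal}$ satisfies Assumption~\ref{as:pl}. Under \eqref{eq:rho} it holds automatically with $\nu=\mu/3$, since removing $2f$ honest agents changes the sum of the gradients by at most $2fLD(x)$; see \eqref{eq:grad}. All proofs are in the Appendix.

\begin{thm}\label{thm:upper}
Let $f<N/2$ and $0<\varepsilon\le r_0$, and let Assumptions~\ref{as:smooth}--\ref{as:red} hold. Suppose that every honest report is within $\zeta=\nu\varepsilon/(40\kappa)$ of the true gradient. Then the output $x$ of Algorithm~\ref{alg} always satisfies $D(x)\le\varepsilon$, and the expected number of rounds is at most
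\begin{equation}\label{eq:upper1}
26\kappa\ln\frac{r_0}{\varepsilon}+CT(6T)^{\lfloor8\rho\rfloor}\Big(\frac Nf\Big)^{C\rho^2}.
\end{equation}
If $\nu=\mu$, then Algorithm~\ref{alg}, or a simpler variant when $\rho^2>f$, takes in expectation at most
\begin{equation}\label{eq:upper2}
26\kappa\ln\frac{r_0}{\varepsilon}+C\kappa\ln(2\kappa)\Big(\frac Nf\Big)^{Cs}
\end{equation}
rounds.
\end{thm}

\begin{remark}
The first term is of the same order as the iteration count of fault-free gradient descent, which cannot be accelerated under the PL condition \cite{YFL23}. The second term depends on neither $\varepsilon$ nor $d$. Unbiased stochastic gradients of variance $\sigma^2$ are also covered. If the agents average $\lceil2Nk^2\sigma^2/(\beta\zeta^2)\rceil$ samples in round $k$, then by Chebyshev's inequality all honest reports are $\zeta$-accurate with probability at least $1-\beta$.
\end{remark}

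Our lower bounds apply to two classes of randomized protocols. In a \emph{$Q$-evaluation protocol}, communication is unrestricted, but the costs are accessed only through their values and gradients at no more than $Q$ adaptively chosen points in total. Thus $R$ of our rounds give $Q\le R$, and $R$ rounds of local gradient descent with $\mathcal T$ local steps give $Q\le N\mathcal TR$. In a \emph{$Q$-bit protocol}, each agent knows its entire cost and has unlimited computing power. At most $Q$ times, the server sends an arbitrary message to an agent of its choice and receives one bit in reply. A protocol \emph{succeeds} on an instance if its output $x$ has $D(x)\le1/2$ with probability at least $2/3$.

\begin{thm}\label{thm:lower}
Let $N,f,L,\mu$ satisfy $N\ge3f$ and $s\ge C$. There is a family of instances with $d\le N$ and $r_0=1$, satisfying Assumptions~\ref{as:smooth}--\ref{as:red} with $\nu=\mu$, such that every $Q$-evaluation protocol and every $Q$-bit protocol that succeeds on the whole family has
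\[
Q\ge(N/f)^{cs}.
\]
In these instances $q^{\Scal}$ is $\mu$-strongly convex for all $\Scal\subseteq\Hcal$ with $|\Scal|\ge N-2f$, and the Byzantine agents follow the protocol with fixed $L$-smooth costs.
\end{thm}

We have $\kappa\le\rho N/f$, and an algorithm with $R$ expected rounds halts within $3R$ rounds with probability at least $2/3$. The two theorems therefore give the following.

\begin{cor}\label{cor}
Let $N\ge3f$, $\nu=\mu$ and $C\le\rho^2\le f$. Over all dimensions, the optimal worst-case expected number of rounds needed to reduce the distance to $X^\star$ from $1$ to $1/2$ is
\[
(N/f)^{\Theta(\rho^2)} .
\]
\end{cor}

In this range the number of rounds is polynomial in $\kappa$ exactly when $\rho$ stays bounded. For $\rho^2\ge f$, that is, for $\kappa\ge(N-f)/\sqrt f$, exhaustive search over subsets is optimal up to the constant in the exponent.

\begin{remark}\label{rem:convex}
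For comparison, let each honest cost be convex, with exact gradients and $\nu=\mu$. Classical random sampling \cite{FB81} then beats Theorem~\ref{thm:lower}. Convexity and smoothness give
\[
D\big(x-\tfrac1L\nabla q^i(x)\big)^2\le D(x)^2-\tfrac2L\big(q^i(x)-\min q^i\big),
\]
and the average of the right side over $\Hcal$ is at most $(1-1/\kappa)D(x)^2$. Let each step of an epoch use the report of one random agent. All $T$ agents are honest with probability at least $e^{-\rho T/\kappa}=(2\kappa)^{-O(\rho)}$. In that case, by Markov's inequality and \eqref{eq:live}, the epoch fails with probability at most $1/2$. So $(2\kappa)^{O(1+\rho)}$ rounds halve the distance. For $f=N/3$ and $\kappa=\sqrt N$, convex costs thus take $2^{O(\sqrt N\log N)}$ rounds, while nonconvex costs take $2^{\Theta(N)}$.
\end{remark}

The last theorem shows what is possible without Assumption~\ref{as:red}.

\begin{thm}\label{thm:threshold}
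Suppose that only Assumptions~\ref{as:smooth} and~\ref{as:pl} are imposed, and that gradients are exact.

(a) Let $\rho<1$. Shorten each report whose norm exceeds the $(f+1)$-th largest norm to that length, call the resulting vectors $\hat g^i$, and set $x_{k+1}=x_k-\frac1{NL}\sum_i\hat g^i$. Then
\[
\Delta(x_k)\le\Big(1-\frac{1-\rho^2}{2\kappa}\Big)^k\Delta(x_0).
\]

(b) Let $\rho>1$. For no finite $Q$ does a $Q$-evaluation protocol succeed on all instances with $d=1$ and $r_0\le2$.
\end{thm}

\begin{remark}
These are worst-case results, and we report no simulations. The constants in the two exponents are far apart and have not been optimized. Algorithm~\ref{alg} needs to know $L$, $\mu$ and $\nu$, and its analysis uses that $\Bcal$ does not change over time. We leave open the lower bound for $N/3<f<N/2$ and the case $\rho=1$ of Theorem~\ref{thm:threshold}.
\end{remark}

\section{Appendix}

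We begin with two consequences of Assumptions~\ref{as:smooth} and~\ref{as:pl}. Redundancy, applied to $\Hcal$ and to $\Hcal\setminus\{i\}$, shows that $\nabla q^i$ vanishes on $X^\star$. Hence
\begin{equation}\label{eq:grad}
\|\nabla q^i(x)\|\le LD(x)\ \ (i\in\Hcal),\qquad \Delta(x)\le\tfrac L2D(x)^2 .
\end{equation}
Next, let $\alpha=|\Hcal|/(NL)$, so that $1/(2L)\le\alpha\le1/L$, and let $x^+=x-\alpha(\nabla q^{\Hcal}(x)+e)$. Smoothness gives
\[
\Delta(x^+)\le\Delta(x)-\tfrac\alpha2\|\nabla q^{\Hcal}(x)\|^2+\tfrac\alpha2\|e\|^2 .
\]
So if $\|e\|^2\le\vartheta\mu^2D(x)^2$ for some $\vartheta\ge0$, then
\begin{equation}\label{eq:descent}
\Delta(x^+)\le\big(1-\alpha\mu(1-\vartheta)\big)\Delta(x).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Consider a round at $x$ with score $\psi$. One of the $f+1$ longest reports is honest, and at least $N-2f$ honest reports have norm at most $\psi$. By \eqref{eq:grad} and Assumption~\ref{as:red},
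\[
\nu D(x)-\zeta\le\psi\le LD(x)+\zeta .
\]
If the algorithm halts, the left inequality gives $D(x)\le\varepsilon$. Otherwise $\psi>20\kappa\zeta$, and therefore
\begin{equation}\label{eq:live}
\zeta\le\frac{\mu D(x)}{19},\qquad \frac\nu2D(x)\le\psi\le2LD(x).
\end{equation}
In such a round every honest report has norm at most $2LD(x)$.

Define a probability vector $b$ by $b_i=1/f$ on $\Bcal$, $b_i=0$ on $\Hcal$, and $b_0=1-|\Bcal|/f$. Within an epoch put
\[
\delta_t=\Big\|\sum_{i=1}^N(b_i-p_i)u^i_t\Big\| .
\]

\begin{lem}\label{lem:fail}
If an epoch with $\Ecal\subseteq\Bcal$ fails, then at least one of the following holds:

(i) $\Wcal_t\subseteq\Bcal\setminus\Ecal$ for some $t<T$;

(ii) $\frac1T\sum_{t<T}\delta_t^2>(6\rho)^{-2}$.
\end{lem}

\begin{proof}
Suppose that neither holds. No round of a failed epoch halts, so \eqref{eq:live} applies throughout. Each $\Wcal_t$ contains an honest or an excluded agent, so $\tau_t\le2LD(x_t)$. We have
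\[
\sum_{i=1}^N(1-fp_i)u^i_t=\sum_{i\in\Hcal}u^i_t+f\sum_{i=1}^N(b_i-p_i)u^i_t .
\]
No honest report is set to zero. The clipped vector $\tau_tu^i_t$ differs from $g^i$ for at most $m$ honest agents, and then by at most $2LD(x_t)$. Thus $x_{t+1}=x_t-\alpha(\nabla q^{\Hcal}(x_t)+e_t)$, where
\begin{align*}
\|e_t\|&\le\zeta+\frac{2LD(x_t)(m+f\delta_t)}{N-f}\\
&\le\Big(\frac1{19}+\frac14+2\rho\delta_t\Big)\mu D(x_t).
\end{align*}
So \eqref{eq:descent} holds with $\vartheta_t=\frac14+8\rho^2\delta_t^2$. Since (ii) is false, the average of the $\vartheta_t$ is at most $1/2$. Using $1+a\le e^a$, we get
\[
\Delta(x_T)\le e^{-\alpha\mu T/2}\Delta(\bar x)\le\Lambda^{-6}\Delta(\bar x).
\]
Hence $D(x_T)\le\sqrt\kappa\,\Lambda^{-3}D(\bar x)\le\Lambda^{-2}D(\bar x)$. Apply \eqref{eq:live} to the last round and to the round that produced $\bar\psi$. This gives
\[
\psi\le2L\Lambda^{-2}\cdot2\bar\psi/\nu=\bar\psi/\Lambda,
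\]
so the epoch does not fail, a contradiction.
\end{proof}

Let $\Phi(p)=\sum_{i=0}^Nb_i\ln(b_i/p_i)$. Then $\Phi\ge0$ and $\Phi(p^0)\le\ln(2N/f)$.

\begin{lem}\label{lem:tilt}
Condition on the history up to the end of an epoch that satisfies (ii). A tilt then decreases $\Phi$ by at least $16\eta^2$ with probability at least $1/6$.
\end{lem}

\begin{proof}
The vectors $u^i_t$ are fixed before the $\xi_t$ are drawn, and $\|u^i_t\|\le1$. So the $y_i$ are jointly Gaussian and centered, with variances at most $1$. Let $\bar y=\sum_ip_iy_i$. The tilt changes $\Phi$ by $-\eta Z+Y$, where
\[
Z=\sum_i(b_i-p_i)y_i,\qquad Y=\ln\sum_ip_ie^{\eta(y_i-\bar y)} .
\]
The variable $Z$ is a centered Gaussian with variance $\frac1T\sum_t\delta_t^2>(64\eta)^2$. Hence $Z\ge32\eta$ with probability greater than $0.3$. Jensen's inequality gives $Y\ge0$. Since $y_i-\bar y$ has variance at most $4$, it also gives $\mathbb E Y\le2\eta^2$. So $Y>16\eta^2$ has probability at most $1/8$. With probability at least $0.3-1/8>1/6$, the change is at most $-32\eta^2+16\eta^2$.
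\end{proof}

\begin{lem}\label{lem:walk}
Let $j,l\ge0$ be integers. Suppose that, at the start of an epoch, $\Ecal\subseteq\Bcal$,
\[
\Phi(p)<16\eta^2(j+1),\quad\text{and}\quad|\Bcal\setminus\Ecal|<(m+1)(l+1).
\]
Then, given the history, with probability at least $18^{-j}(3T)^{-l}$ at most $j+l$ epochs fail from then on.
\end{lem}

\begin{proof}
We use induction on $j+l$. On the event that no epoch fails, the conclusion holds. Otherwise, condition on the history up to the first failure. The pair $(p,\Ecal)$ has not changed, so Lemma~\ref{lem:fail} applies.

If (i) holds, then $|\Bcal\setminus\Ecal|\ge m+1$, so $l\ge1$. With probability at least $1/(3T)$ the server excludes a set $\Wcal_t$ as in (i). The hypotheses then hold for $(j,l-1)$.

If (ii) holds, then Lemma~\ref{lem:tilt} and $\Phi\ge0$ force $\Phi(p)\ge16\eta^2$, so $j\ge1$. With probability at least $1/18$ the server makes a tilt after which the hypotheses hold for $(j-1,l)$.

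Thus no failure is possible when $j=l=0$, and in all other cases the induction hypothesis completes the proof.
\end{proof}

After a reset, Lemma~\ref{lem:walk} applies with
\[
j=\Big\lfloor\frac{\ln(2N/f)}{16\eta^2}\Big\rfloor\le C\rho^2\ln\frac Nf,\quad
l=\Big\lfloor\frac f{m+1}\Big\rfloor\le\lfloor8\rho\rfloor .
\]
So after any failure, whatever the state, with probability at least $\pi=\frac13 18^{-j}(3T)^{-l}$ there are at most $j+l$ further failures. The total number $F$ of failures therefore satisfies $\Pr[F>k(j+l+1)]\le(1-\pi)^k$ for all integers $k\ge0$, and
\begin{equation}\label{eq:F}
\mathbb EF\le\frac{j+l+1}{\pi}\le3\cdot36^j(6T)^l .
\end{equation}

Unless the algorithm halts at once, $\bar\psi$ starts at no more than $2Lr_0$ and stays above $\nu\varepsilon/2$. Each accepted epoch divides it by at least $\Lambda$. So at most $1+\ln(r_0/\varepsilon)/\ln\Lambda$ epochs are accepted. An epoch has at most $T+1\le26\kappa\ln\Lambda$ rounds. Counting also the first round and the epoch that halts, the number of rounds is at most
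\begin{equation}\label{eq:count}
26\kappa\ln(r_0/\varepsilon)+(T+1)(F+3).
\end{equation}
Together with \eqref{eq:F}, this proves \eqref{eq:upper1}.

Now let $\nu=\mu$, so that $T\le C\kappa\ln(2\kappa)$. If $\rho<1/8$, the factor $(6T)^{\lfloor8\rho\rfloor}$ equals $1$. Otherwise it is at most $(C\rho N/f)^{16\rho}\le(N/f)^{C\rho^2}$, because $\kappa\le\rho N/f$ and $N/f>2$. This proves \eqref{eq:upper2} for $\rho^2\le f$.

For $\rho^2>f$, replace the three moves by a single one: let $p$ be the unit mass at $0$, and draw $\Ecal$ uniformly from the sets of at most $f$ agents. Once $\Ecal=\Bcal$, both alternatives in Lemma~\ref{lem:fail} are impossible. So $\mathbb EF\le1+(eN/f)^f$, and \eqref{eq:count} again gives \eqref{eq:upper2}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We start from quadratic costs that reveal nothing about $\Bcal$. We then alter them inside a cone, so that the honest gradients vanish at one point on its axis. Some cutoff functions are needed first.

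Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. There is an absolute constant $C_0\ge1$ such that, in any Euclidean space, the Hessian of $y\mapsto\ip ay\chi(\|y\|^2)$ has norm at most $C_0\|a\|/4$. Define the absolute constants
\[
\omega=\frac1{600C_0},\qquad\theta=\frac{\omega^2}8,\qquad P=\Big\lceil\frac{384}{\omega^4}\Big\rceil .
\]
Let $n\le f$ be a positive multiple of $P$, to be chosen in Step~5.

\emph{Step 1: Agents.} Put $w=\lfloor f/n\rfloor$ and $K=\lfloor N/(nw)\rfloor$. Since $N\ge3f$,
\begin{equation}\label{eq:sizes}
\begin{gathered}
f/2\le nw\le f,\qquad 3N/4\le Knw\le N,\\
\max\{3,\sqrt{N/f}\}\le K\le2N/f .
\end{gathered}
\end{equation}
For each pair $(j,k)$ with $1\le j\le n$ and $1\le k\le K$, give $w$ agents the \emph{type} $(j,k)$. We call these agents \emph{active}, and those with the same $j$ form a \emph{block}. All other agents have cost zero. In $\R^d$ with $d=nK$ and standard basis $e_{j,k}$, let
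\[
a_{j,k}=\sqrt{\frac K{K-1}}\Big(e_{j,k}-\frac1K\sum_{k'=1}^Ke_{j,k'}\Big).
\]
These are unit vectors. Within a block they sum to zero and have pairwise inner products $-1/(K-1)$. Different blocks are orthogonal. We write $a^i$ for the vector of the type of agent $i$.

\emph{Step 2: Candidate solutions.} For $v\in\{1,\dots,K\}^n$ define the unit vector $z_v=n^{-1/2}\sum_ja_{j,v_j}$. If $v$ and $v'$ agree in a fraction $\lambda$ of the positions, then $\ip{z_v}{z_{v'}}=(K\lambda-1)/(K-1)$. This is at most $\theta$ when $\lambda\le1/K+\theta/2$. By Hoeffding's inequality and by a union bound, the fraction of words $v'$ that agree with a given $v$ more than this is at most
\[
\min\{e^{-\theta^2n/2},\,2^nK^{-\theta n/2}\}\le K^{-\theta^3n/6}.
\]
Here we use the second bound if $K^{\theta/4}\ge2$ and the first otherwise. A greedy choice therefore gives a set $\Ccal$ of words with
\begin{equation}\label{eq:code}
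M:=|\Ccal|\ge(N/f)^{cn},\qquad \ip{z_v}{z_{v'}}\le\theta
\end{equation}
for all distinct $v,v'\in\Ccal$. In particular $\|z_v-z_{v'}\|>1$.

\emph{Step 3: Local alterations.} Fix $v\in\Ccal$. Write $x=tz_v+x^\perp$ with $x^\perp\perp z_v$, and define
\begin{align*}
\|x\|_v&=(\omega^2t^2+\|x^\perp\|^2)^{1/2},\\
\ell_v(x)&=t-\omega\|x\|_v,\\
F_v(x)&=\tfrac12(1-3\omega^2)\max\{\ell_v(x),0\}^2,\\
G_v(x;a)&=\ip a{x^\perp}\,\chi\big(16\|x-z_v\|_v^2/\omega^2\big).
\end{align*}
Note that $\omega\|x\|\le\|x\|_v\le\|x\|$. The function $F_v$ is continuously differentiable. It vanishes, with its gradient, outside the open convex cone $U_v=\{\ell_v>0\}$. The function $G_v$ is smooth in $x$ and linear in $a$. It is supported in $V_v=\{\|x-z_v\|_v\le\omega/4\}$. Direct differentiation gives
\begin{equation}\label{eq:atz}
\begin{gathered}
\nabla F_v(z_v)=(1-\gamma)z_v,\\
\nabla G_v(z_v;a)=a-\ip a{z_v}z_v,
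\end{gathered}
\end{equation}
where $\gamma=1-(1-3\omega^2)(1-\omega^2)^2\in(0,5\omega^2]$.

\begin{lem}\label{lem:cones}
Every point lies in at most $8/\omega^2$ of the cones $U_v$. Moreover, $V_v\subset U_v$, and $V_v\cap U_{v'}=\emptyset$ for $v'\ne v$.
\end{lem}

\begin{proof}
On $U_v$ we have $t>\omega\|x^\perp\|$, and hence
\begin{equation}\label{eq:cap}
\ip x{z_v}>\omega\|x\|/2 .
\end{equation}
Suppose that $x$ lies in $k\ge1$ cones, and let $z$ be the sum of their axes $z_v$. By \eqref{eq:cap} and \eqref{eq:code}, $k^2\omega^2/4\le\|z\|^2\le k+k^2\theta$. Thus $k\le8/\omega^2$.

On $V_v$ we have $|t-1|\le1/4$, $\|x^\perp\|\le\omega/4$ and $\|x\|_v\le5\omega/4$. So $\ell_v(x)>0$. For $v'\neq v$,
\[
\ip x{z_{v'}}\le\tfrac54\theta+\tfrac14\omega<\tfrac38\omega\le\omega\|x\|/2,
\]
and \eqref{eq:cap} shows that $x\notin U_{v'}$.
\end{proof}

\begin{lem}\label{lem:hess}
The gradient of $F_v$ is Lipschitz. For almost every $x$ and every $h$,
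\begin{gather}
-\|h\|^2\le h^{\top}\nabla^2F_v(x)h\le\|h\|^2-\tfrac12\|h\|_v^2,\label{eq:hF}\\
|h^{\top}\nabla^2G_v(x;a)h|\le\frac{C_0}{\omega}\|a\|\,\|h\|_v^2 .\label{eq:hG}
\end{gather}
\end{lem}

\begin{proof}
Outside the closure of $U_v$, \eqref{eq:hF} is trivial. On $U_v$,
\[
\nabla^2F_v=(1-3\omega^2)\big(\nabla\ell_v\nabla\ell_v^{\top}+\ell_v\nabla^2\ell_v\big).
\]
The second derivative of $\|\cdot\|_v$ in the direction $h$ lies between $0$ and $\|h\|_v^2/\|x\|_v$. Since $\ell_v\le t$ and $\|x\|_v\ge\omega t$, we get $-I\preceq\ell_v\nabla^2\ell_v\preceq0$. This gives the lower bound.

The derivative of $\ell_v$ along $z_v$ lies in $[1-\omega^2,1]$, and the component of $\nabla\ell_v$ orthogonal to $z_v$ has norm at most $\omega$. For $h=h_1z_v+h^\perp$, the Cauchy--Schwarz inequality gives
\begin{align*}
\ip{\nabla\ell_v}h^2&\le(|h_1|+\omega\|h^\perp\|)^2\\
&\le(1+2\omega^2)\big(h_1^2+\tfrac12\|h^\perp\|^2\big).
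\end{align*}
As $(1-3\omega^2)(1+2\omega^2)\le1-\omega^2$, the upper bound follows. The gradient of $F_v$ is continuous, has bounded derivative on $U_v$ and vanishes elsewhere, so it is Lipschitz.

For \eqref{eq:hG}, use the inner product $\ip\cdot\cdot_v$ of $\|\cdot\|_v$ and put $y=4(x-z_v)/\omega$. Then $G_v=\frac\omega4\ip{a^\perp}y_v\,\chi(\|y\|_v^2)$ with $\|a^\perp\|_v\le\|a\|$. Now apply the definition of $C_0$.
\end{proof}

\emph{Step 4: The instances.} Divide the $n$ blocks equally among $P$ \emph{players}, and give player $l$ a set $X_l\subseteq\Ccal$. Let $A=\gamma(K-1)\sqrt n$. An active agent $i$ of player $l$ has the cost
\begin{equation}\label{eq:cost}
\begin{split}
q^i(x)={}&\tfrac12\|x\|^2+A\ip{a^i}x\\
&-\sum_{v\in X_l}\big(F_v(x)+A\,G_v(x;a^i)\big).
\end{split}
\end{equation}
By Lemmas~\ref{lem:cones} and~\ref{lem:hess}, its gradient is Lipschitz with constant
\begin{equation}\label{eq:L}
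1+8/\omega^2+C_0A/\omega\le C(N/f)\sqrt n .
\end{equation}

Say that the sets \emph{meet at} $v^*$ if $v^*$ belongs to all of them and every other word belongs to at most one. In that case let $\Bcal$ consist of the $nw\le f$ agents of the types $(j,v^*_j)$. They follow the protocol with the costs \eqref{eq:cost}. These instances, with $\bar x_0=0$, form our family.

\begin{lem}\label{lem:convex}
Suppose that the sets meet at $v^*$. For every $\Scal\subseteq\Hcal$ with $|\Scal|\ge N-2f$, the function $q^{\Scal}$ is $(\omega^2/48)$-strongly convex with minimizer $z_{v^*}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:cones}, only the terms with $v=v^*$ are nonzero near $z_{v^*}$. An active honest agent has $\ip{a^i}{z_{v^*}}=-1/((K-1)\sqrt n)$. So \eqref{eq:atz} gives
\[
\nabla q^i(z_{v^*})=\big(\gamma+A\ip{a^i}{z_{v^*}}\big)z_{v^*}=0 .
\]

It remains to prove strong convexity. Let $\Scal'$ be the set of active agents in $\Scal$. By \eqref{eq:sizes}, $|\Scal'|\ge3N/4-2f\ge N/12$. Let $I_v$ be the set of agents whose player holds $v$, and put
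\[
\lambda_v=\frac{|\Scal'\cap I_v|}{|\Scal'|},\qquad
\bar a_v=\frac1{|\Scal'|}\sum_{i\in\Scal'\cap I_v}a^i .
\]
Up to a linear function, $q^{\Scal'}(x)$ equals
\[
\tfrac12\|x\|^2-\sum_{v\in\Ccal}\big(\lambda_vF_v(x)+A\,G_v(x;\bar a_v)\big).
\]
Here $\lambda_{v^*}=1$, and $\lambda_v\le12/P$ for $v\ne v^*$.

The set $I_v$ is a union of blocks, so the vectors $a^i$ sum to zero over it. Hence $-|\Scal'|\bar a_v$ is their sum over $I_v\setminus\Scal'$. Let this last set contain $n_{j,k}\le w$ agents of type $(j,k)$. It has at most $2f\le4nw$ members. Each $a_{j,k}$ is $\sqrt{K/(K-1)}$ times the image of $e_{j,k}$ under one orthogonal projection, so
\[
|\Scal'|^2\|\bar a_v\|^2\le\frac K{K-1}\sum_{j,k}n_{j,k}^2\le6nw^2 .
\]
With $|\Scal'|\ge Knw/12$, this gives $\|\bar a_v\|\le30/(K\sqrt n)$ and $A\|\bar a_v\|\le150\omega^2$. By \eqref{eq:hG} and the choice of $\omega$, the Hessian form of $A\,G_v(\cdot;\bar a_v)$ is at most $\frac14\|h\|_v^2$ in absolute value.

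On $V_v$, only the terms of $v$ are present. There \eqref{eq:hF} and $\lambda_v\le1$ give
\[
h^{\top}\nabla^2q^{\Scal'}h\ge\tfrac12\|h\|_v^2-\tfrac14\|h\|_v^2\ge\tfrac14\omega^2\|h\|^2 .
\]
Outside all the sets $V_v$, the terms $G_v$ vanish. By Lemma~\ref{lem:cones} and \eqref{eq:hF}, almost everywhere in this region
\[
h^{\top}\nabla^2q^{\Scal'}h\ge\tfrac12\|h\|_{v^*}^2-\frac8{\omega^2}\cdot\frac{12}P\|h\|^2\ge\tfrac14\omega^2\|h\|^2 .
\]
Since its gradient is Lipschitz, $q^{\Scal'}$ is $(\omega^2/4)$-strongly convex. Finally, $q^{\Scal}=(|\Scal'|/|\Scal|)\,q^{\Scal'}$ and $|\Scal'|/|\Scal|\ge1/12$.
\end{proof}

\emph{Step 5: Parameters.} Multiply all costs by $48\mu/\omega^2$. By \eqref{eq:L} they are $L$-smooth provided that $C(N/f)\sqrt n\le\kappa$. Since $\kappa f/N\ge2\rho/3$, this holds when $n\le c\rho^2$. Let $n$ be the largest multiple of $P$ not exceeding $\min\{c\rho^2,f\}$. If $s$ exceeds a large enough constant, then $n\ge cs$, and so $M\ge(N/f)^{cs}$. By Lemma~\ref{lem:convex}, the family satisfies Assumptions~\ref{as:smooth}--\ref{as:red} with $\nu=\mu$ and $r_0=1$.

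\emph{Step 6: Evaluations.} Consider the $M$ instances with $X_1=\dots=X_P=\{v\}$. Fix the random choices of a $Q$-evaluation protocol, and run it with all $X_l$ empty. By Lemma~\ref{lem:cones}, its evaluation points meet at most $8Q/\omega^2$ cones. For every other $v$, the run on instance $v$ is identical to this run, whose output is within $1/2$ of at most one $z_v$. Averaging over the random choices gives
\[
\tfrac23M\le8Q/\omega^2+1 .
\]

\emph{Step 7: Bits.} We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS04}. Suppose that $P$ players hold subsets of an $M$-element set. They are promised that the sets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. Then any randomized protocol that decides which case holds, with error at most $1/3$, writes $\Omega(M/P^2)$ bits on a shared blackboard. As usual, shared random bits save at most $O(\log(MP))$ bits.

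Given a $Q$-bit protocol that succeeds on our family, the players proceed as follows. Player $l$ can simulate its own agents, because \eqref{eq:cost} depends only on $X_l$. Player $1$ also simulates the inactive agents. The replies are written on the blackboard, so all players can simulate the server with shared random bits. They then take a word $v$ for which $z_v$ is nearest to the output, and use $P$ more bits to test whether all of them hold $v$.

If the sets are disjoint, the test is always negative. If they meet at $v^*$, then $v=v^*$ with probability at least $2/3$. Since $P$ is an absolute constant and $M$ is large, $Q\ge cM$.

In both models we have $Q\ge cM$. For $s\ge C$ the constant factor is absorbed into the exponent, and $Q\ge(N/f)^{cs}$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

(a) Let $\tau$ be the clipping level at $x$. One of the $f+1$ longest reports is honest, so $\tau\le LD(x)$. The clipped Byzantine reports have total length at most $f\tau$. At most $f$ honest reports are shortened, each by at most $LD(x)-\tau$. Therefore
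\[
\Big\|\frac1{|\Hcal|}\sum_{i=1}^N\hat g^i-\nabla q^{\Hcal}(x)\Big\|\le\frac{fLD(x)}{N-f}=\rho\mu D(x).
\]
Apply \eqref{eq:descent} with $\vartheta=\rho^2$.

(b) Since $\rho>1$, there is $\beta\in(0,L/10]$ with
\[
f(L-2\beta)-N\beta\ge(N-f)\mu .
\]
Fix a $Q$-evaluation protocol and let $\bar x_0=0$. Let $\phi(x)$ be $e^{-x^2}$ times a random polynomial of degree at most $2Q$. Its coefficient vector is uniform on a cube so small that $|\phi'|,|\phi''|\le\beta$. Give two disjoint groups of $f$ agents the costs
\[
q_\pm(x)=\tfrac12(L-\beta)(x\mp1)^2+\phi(x).
\]
Then $L-2\beta\le q_\pm''\le L$, and the minimizer $x_\pm$ of $q_\pm$ is within $1/9$ of $\pm1$. In the \emph{reference run}, the other $N-2f$ agents have cost zero.

Almost surely, the reference run never evaluates at $x_+$ or $x_-$. To see this, first take the coefficients to be standard Gaussian. By Hermite interpolation, the values of $\phi$ and $\phi'$ at up to $Q$ distinct points are linearly independent functionals of the coefficients. So at each new point $x$, given the earlier answers and the protocol's random choices, $\phi'(x)$ is a nondegenerate Gaussian. Hence $q_\pm'(x)\ne0$ almost surely. Absolute continuity transfers this conclusion to the cube. Consequently there is $r>0$ such that, with probability at least $0.9$, all evaluation points are farther than $r$ from both $x_+$ and $x_-$.

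Fix a smooth $\chi_1\ge0$, supported in $[-1,1]$, with $|\chi_1''|\le1$ and unique maximizer $0$. In instance $\pm$, the other $N-2f$ agents have the cost
\[
-\beta r^2\chi_1\big((x-x_\pm)/r\big),
\]
and the group with cost $q_\mp$ is Byzantine and follows the protocol. Every honest cost has the unique minimizer $x_\pm$, so the honest costs are $2f$-redundant. By the choice of $\beta$, their average is $\mu$-strongly convex. Thus Assumptions~\ref{as:smooth} and~\ref{as:pl} hold.

With probability at least $0.9$, the runs on both instances coincide with the reference run. Its output cannot be within $1/2$ of both $x_+$ and $x_-$. So for some $\phi$ and some sign, the protocol errs with probability at least $0.45>1/3$. \qed

\end{document}
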